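# An uncomputability result for learning continuous-time recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time recurrent networks with activation tanh are studied as predictors of the response, at a time $T>0$, to a constant scalar input. The initial state of the network is uniformly distributed on a possibly degenerate box, and the prediction is the mean output. All parameters except the output weights are bounded by one. It is shown that the Vapnik–Chervonenkis dimension, the pseudo-dimension, and the sample complexity of this class are finite for each dimension $n$ and each $T$, but have no computable bound. For $T=1$ they eventually exceed every computable function of $n$, and for a suitable fixed $n$ they eventually exceed every computable function of $T$. The lower bounds use the randomness of the initial state.

*Keywords:* Recurrent neural networks; System identification; Computational learning theory; Hilbert's tenth problem

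## 1. Introduction

We study the amount of data needed in order to learn with models of the form

$$\dot x(t)=\sigma(Ax(t)+Bu(t)),\qquad y(t)=Cx(t), \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times 1}$, $C\in\mathbb R^{1\times n}$, and $\sigma=\tanh$ acts on each coordinate. Such a system is called a *net* of dimension $n$, and the coordinates of $x$ are its *neurons*.

Sontag [19] proved that if the data consist of $k$ output derivatives at $t=0$, then a number of samples polynomial in $n$ and $\log k$ suffices, with no restriction on the size of the weights. He proposed this as the beginning of a theory of identification complexity for nets. The natural next step is to let the net run, and to measure its output at a positive time.

Explicit bounds of that kind are known for discrete-time nets [9] and for linear continuous-time systems [11]. For nonlinear continuous-time models, the available estimates pass through derivatives [6] or through Lipschitz continuity in the parameters [15], and they depend on bounds for all of the weights. There is also a qualitative method, based on o-minimality, which proves that sample complexity is finite without estimating it [14,10]. For feedforward sigmoidal networks, the finiteness theorem of [14] was soon followed by polynomial bounds [8].

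We show that no such sequel is possible for the nets (1), once the initial state is allowed to be random. Finiteness still holds, but every computable bound is false. Undecidability of learnability has been shown for classes built from Turing machines or formal systems [2]. The classes here are all learnable, and each is specified by just a number of neurons and a time horizon. We know of no earlier family of neural networks with finite but not computably bounded Vapnik–Chervonenkis dimension. The effect of randomness here is opposite to that found in [5], where noise lowers the sample complexity of discrete-time nets under a Lipschitz loss.

### 1.1. The learning problem

When the initial state of a plant varies between experiments and is not measured, the best least-squares predictor is the mean output. Accordingly, a *randomly initialized net* is a tuple $\Sigma=(A,B,C,\xi,\rho)$, with $\xi,\rho\in\mathbb R^n$, started at

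$$x_i(0)=\xi_i+\rho_i\omega_i,\qquad i=1,\dots,n,$$

where the $\omega_i$ are independent and uniform on $[-1,1]$. Some of the $\rho_i$ may vanish. We let $\mathcal S_n$ be the set of those $\Sigma$ for which all entries of $A,B,\xi,\rho$ lie in $[-1,1]$. As in [19], $C$ is arbitrary.

For a constant input $u\equiv\mu\in[-1,1]$, write

$$Y_{\Sigma,T}(\mu):=E\,y(T),\qquad \mathcal F_{n,T}:=\{Y_{\Sigma,T}:\Sigma\in\mathcal S_n\}.$$

Recall that a family of sets *shatters* a finite set if it cuts out every subset of it, and that its Vapnik–Chervonenkis (VC) dimension is the supremum of the sizes of shattered sets. We let $\mathrm{VC}(n,T)$ be the VC dimension of the sets $\{\mu:Y(\mu)>0\}$, $Y\in\mathcal F_{n,T}$. The pseudo-dimension $\mathrm{PD}(n,T)$ is the VC dimension of the sets $\{(\mu,\eta):Y(\mu)>\eta\}$. Clearly $\mathrm{VC}\le\mathrm{PD}$.

We use the normalized loss of [19]:

$$\mathrm{Loss}_{\Sigma,T}[\mu,\eta]:=\frac{(Y_{\Sigma,T}(\mu)-\eta)^2}{1+(Y_{\Sigma,T}(\mu)-\eta)^2}.$$

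Given a Borel probability measure $P$ on $[-1,1]\times\mathbb R$, let $\mathrm{ExpLoss}_{\Sigma,T}$ be the expectation of this loss, and $\mathrm{EmpLoss}_{\Sigma,T}$ its average over $s$ independent samples. The *sample complexity* $S(n,T,\varepsilon,\delta)$ is the least integer $S$ such that, for all $s\ge S$ and all $P$,

$$P^s\big(|\mathrm{EmpLoss}_{\Sigma,T}-\mathrm{ExpLoss}_{\Sigma,T}|<\varepsilon\ \ \forall\,\Sigma\in\mathcal S_n\big)\ge1-\delta .$$

**Theorem 1.** *There is an integer $n_0$ such that the following hold.*

*(a) $\mathrm{VC}(n,T)$, $\mathrm{PD}(n,T)$ and $S(n,T,\varepsilon,\delta)$ are finite for all $n$, all $T>0$, and all $\varepsilon,\delta\in(0,1)$.*

*(b) Let $f:\mathbb N\to\mathbb N$ be any computable function. For all sufficiently large integers $r$, each of*

$$\mathrm{VC}(n,T),\qquad \mathrm{PD}(n,T),\qquad S(n,T,\tfrac14,\tfrac12)$$

*exceeds $f(r)$, both at $(n,T)=(n_0,r)$ and at $(n,T)=(r,1)$.*

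*(c) The functions $r\mapsto\mathrm{PD}(n_0,r)$ and $r\mapsto\mathrm{PD}(r,1)$ are Turing equivalent to the halting problem.*

The lower bounds come from the next result. We fix a standard numbering of programs, and $\mathbb N$ includes $0$.

**Theorem 2.** *There are integers $n_0,c_0$ with the following property. Suppose that program number $p$, run on the argument $q\in\mathbb N$, halts with output $b\in\mathbb N$. Suppose also that either*

$$n\ge n_0,\ \ T\ge c_0(p+q+1),\qquad\text{or}\qquad n\ge c_0(p+q+1),\ \ T=1 .$$

*Then, for each $\lambda\in[0,1]$, the function*

$$\mu\mapsto \mathrm{Re}\,(1+\mathrm i\lambda\tanh^2\mu)^{b}$$

*is a uniform limit on $[-1,1]$ of members of $\mathcal F_{n,T}$.*

Observe that neither $b$ nor the running time of the program appears in the conditions on $n$ and $T$. Thus the net does not simulate the program step by step, as the nets in [18] do. Instead, its output approximates a convergent series with terms for all candidate solutions of a Diophantine system, and averaging over the initial state leaves only the contributions of the true solutions.

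The encoding of Diophantine equations in the exponents of a power series is familiar from Denef and Lipshitz [4]. Lipshitz and Rubel [13] showed, by means of theta series, that coefficientwise products lead outside the class of solutions of algebraic differential equations. We use both ideas. The additional difficulty is that all cancellations must be exact, although (1) is globally Lipschitz, contains no products, and receives its noise only through the initial state.

## 2. Proof of theorems

The net in Theorem 2 has two parts. A deterministic part generates a fixed finite list of signals. A second part operates at very small amplitude, and behaves as a linear system whose coefficients are these signals and certain random constants.

### 2.1. A signal generator

Call $g:[0,1]\to\mathbb C$ *Noetherian* if it is a polynomial, with complex coefficients, in the coordinates of a solution $\chi:[0,1]\to\mathbb R^k$ of a polynomial differential equation $\chi'=F(\chi)$. Complex systems may be used as well, by separating real and imaginary parts.

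Noetherian functions form an algebra closed under differentiation. Appending equations shows that the reciprocal of a nowhere vanishing Noetherian function is Noetherian, and so is any solution of a linear system with Noetherian coefficients. This covers $e^g$, and any continuous branch of a power of a nowhere vanishing $g$.

**Lemma 3.** *Given finitely many Noetherian functions $g$, there are $T_0>0$, a smooth increasing bijection $\tau:[0,T_0]\to[0,1]$, and a real algebra $\mathcal R$ of functions on $[0,T_0]$ such that:*

*(i) $\mathcal R$ is closed under $d/dt$, and contains $1$, $\tau$, and the real and imaginary parts of each $g\circ\tau$;*

*(ii) for each finite subset of $\mathcal R$ there are a real square matrix $G$ and a solution of $\dot z=G\sigma(z)$ such that the subset lies in the linear span of the functions $\sigma'(z_i(t))$.*

**Proof.** Choose one system $\chi'=F(\chi)$ which serves for all the given functions and for the identity function. After an affine change of variables, $\chi$ takes values in $(0,1)^k$. Define $\tau$ by

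$$\dot\tau=\prod_i\chi_i(\tau)(1-\chi_i(\tau)),\qquad\tau(0)=0 .$$

It reaches $1$ at a finite time $T_0$. Then $w=\chi\circ\tau$ satisfies $\dot w=F(w)\prod_iw_i(1-w_i)$, and $\mathcal R:=\mathbb R[w]$ has property (i).

For (ii), we first pass to Lotka–Volterra form, a standard device (cf. [1]). The logarithmic derivatives of $w_i$ and $1-w_i$ are polynomials in $w$. Choose $d\ge1$ so that these, and the members of the given finite subset, have degree at most $d$ in each variable. List twice each of the functions

$$\frac12\prod_i\binom d{\alpha_i}w_i^{\alpha_i}(1-w_i)^{d-\alpha_i},\qquad\alpha\in\{0,\dots,d\}^k,$$

and call the resulting list $v_1,\dots,v_K$. The $v_j$ are positive and have sum $1$. Their span $U$ contains the given subset and every $\dot v_j/v_j$.

Let $\mathcal L$ be the finite set of all sums

$$\ell=\sum_{i\in I}v_i\prod_{j\in J_i}v_j,\qquad\emptyset\ne I\subseteq\{1,\dots,K\},\quad J_i\subseteq\{1,\dots,K\}.$$

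Let $\Lambda$ be the span of the constants and the functions $\log\ell$, $\ell\in\mathcal L$. Let $\mathcal P$ be the set of functions $\psi$ with values in $(0,1)$ for which both $\log\psi$ and $\log(1-\psi)$ are in $\Lambda$. Nonempty partial sums of the $v_j$ belong to $\mathcal L$. Since each function was listed twice, $v_j\in\mathcal P$ and $2v_j\in\mathcal P$.

We claim that the derivative of each member of $\Lambda$ is in the span of $\mathcal P$. Each term of a sum $\ell\in\mathcal L$ has its logarithmic derivative in $U$. So it is enough to show that $v_j\ell_1/\ell$ is in the span of $\mathcal P$, for every $j$ and every term $\ell_1$ of $\ell$, say the one with index $i$.

This is clear if $\ell=\ell_1$. Otherwise $\ell=\ell_0+\ell_1$ with $\ell_0,\ell_1\in\mathcal L$, and both $\ell_0/\ell$ and $\ell_1/\ell$ are in $\mathcal P$. If $j\notin J_i$, then $\ell_0+v_j\ell_1\in\mathcal L$, and we use

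$$\psi:=\frac{(1-v_j)\ell_1}{\ell},\qquad 1-\psi=\frac{\ell_0+v_j\ell_1}{\ell},\qquad \frac{v_j\ell_1}{\ell}=\frac{\ell_1}{\ell}-\psi .$$

If $j\in J_i$, then $\ell_0+\ell_1/v_j\in\mathcal L$, and we use

$$\psi:=\frac{(1-v_j)\ell_0}{\ell},\qquad 1-\psi=\frac{v_j(\ell_0+\ell_1/v_j)}{\ell},\qquad \frac{v_j\ell_1}{\ell}=v_j-\frac{\ell_0}{\ell}+\psi .$$

In both cases $\psi\in\mathcal P$, which proves the claim.

As $\Lambda$ has finite dimension, finitely many $\psi_i\in\mathcal P$ suffice in the claim. Include among them all $v_j$, all $2v_j$, and the constant $3/4$. Put

$$z_i:=\tfrac12\log\frac{\psi_i}{1-\psi_i}\in\Lambda .$$

Then $\sigma(z_i)=2\psi_i-1$. One of these is a nonzero constant, so their span contains every $\psi_i$. Hence $\dot z=G\sigma(z)$ for some $G$. Finally, $\sigma'(z_i)=4\psi_i(1-\psi_i)$ and

$$4v_j(1-v_j)-2v_j(1-2v_j)=2v_j,$$

so $U$ lies in the span of the $\sigma'(z_i)$. $\square$

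### 2.2. Linear systems with random coefficients

Define $\rho_0\in(0,1)$ by $\sinh\rho_0=1$, and let $\zeta_1,\dots,\zeta_J$ be independent and uniform on $[-\rho_0,\rho_0]$. By the *gains* we mean the following functions of $(\zeta,\mu)$:

$$\sigma'(\mu),\qquad\sigma'(\zeta_j),\qquad\sigma'(\zeta_j/2),\qquad\sigma'((\zeta_j\pm1)/2),\qquad j=1,\dots,J. \tag{2}$$

**Lemma 4.** *There are functions $\Delta,Z_1,\dots,Z_J$ of $\zeta$, with $|Z_j|=1$, such that $\Delta$ and all $Z_j^{\pm1}$ are complex polynomials in the gains, and for $k\in\mathbb Z^J$*

$$E\big(\Delta Z_1^{k_1}\cdots Z_J^{k_J}\big)=\begin{cases}1,&k=0,\\0,&k\neq0.\end{cases}$$

**Proof.** By independence, we may take $J=1$. Define $\varphi\in(-\pi/2,\pi/2)$ by $\cos\varphi=1/\cosh\zeta$ and $\sin\varphi=\tanh\zeta$. Then $d\varphi/d\zeta=\cos\varphi$, and $\zeta=\pm\rho_0$ corresponds to $\varphi=\pm\pi/4$. From $\sigma'(a/2)=2/(1+\cosh a)$ we get

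$$\cos\varphi=\sigma'(\zeta)+\tfrac12\sigma'(\zeta/2)\,(1-\sigma'(\zeta)),$$

$$\sin\varphi\cos\varphi=\frac{(1+\cosh 1\,\cos\varphi)^2}{4\sinh1}\left[\sigma'\Big(\frac{\zeta-1}2\Big)-\sigma'\Big(\frac{\zeta+1}2\Big)\right].$$

For the second identity, note that the bracket equals $4\sinh1\,\sinh\zeta/(\cosh\zeta+\cosh1)^2$.

Thus $\cos\varphi$ and $e^{\pm2\mathrm i\varphi}$ are polynomials in the gains. Take $Z=e^{4\mathrm i\varphi}$ and $\Delta=(4\rho_0/\pi)\cos\varphi$. The expectation is then $\frac2\pi\int_{-\pi/4}^{\pi/4}e^{4\mathrm ik\varphi}\,d\varphi$. $\square$

Let $\tau$, $T_0$ and $\mathcal R$ be as in Lemma 3, and write $\mathcal R_{\mathbb C}=\mathcal R+\mathrm i\mathcal R$. A *block* is a linear system on $[0,T_0]$,

$$\dot v=\Big(M(t)+\sum_\gamma\gamma N_\gamma\Big)v,\qquad v(0)=v_0,\qquad\text{with output }c^{\top}v. \tag{3}$$

Here $\gamma$ runs over the gains, $M$ has entries in $\mathcal R_{\mathbb C}$, and $N_\gamma,v_0,c$ have constant complex entries, independent of $(\zeta,\mu)$.

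Let $\mathcal Y$ be the set of outputs of blocks, as functions of $(t,\zeta,\mu)$. Direct sums and tensor products of solutions again solve systems of the form (3), so $\mathcal Y$ is an algebra. It is closed under $\int_0^t$, by adding one coordinate. It contains each $g\in\mathcal R_{\mathbb C}$, through the equations $\dot v_1=\dot gv_2$, $\dot v_2=0$, and it contains $\gamma t$ for each gain $\gamma$.

Let $\mathcal V$ be the algebra of values at $t=T_0$ of members of $\mathcal Y$. It contains all polynomials in the gains.

**Lemma 5.** *Let $d\ge2$ and $D=2d$, and let $X_1,\dots,X_r$ be polynomials of degree at most $d$ in the gains. Suppose that $g_i\circ\tau\in\mathcal R_{\mathbb C}$, and that $h:[0,1]\to\mathbb C$ satisfies $h\circ\tau\in\mathcal Y$. Put*

$$W(k_1,\dots,k_r):=\int_0^1h(\tau)\prod_{i=1}^r g_i(\tau)^{Dk_i}\,d\tau . \tag{4}$$

*Then*

$$\sum_{k\in\mathbb N^r}W(k)\prod_{i=1}^r\frac{X_i^{k_i}}{(Dk_i)!}\ \in\ \mathcal V. \tag{5}$$

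**Proof.** Fix $X=X_i$ and $g=g_i$. Write $X$ as a sum of products, each of exactly $d$ affine functions of the gains. Form a directed graph with one cycle of length $d$ for each product, the cycles having only a vertex $0$ in common, and label the edges by the factors.

The weighted adjacency matrix $Q$ is affine in the gains. The entry $(Q^k)_{00}$ equals $X^{k/d}$ if $d$ divides $k$, and is zero otherwise. Therefore

$$H:=\begin{pmatrix}0&I\\Q&0\end{pmatrix}\qquad\text{satisfies}\qquad\big(e^{gH}\big)_{00}=\sum_{k\ge0}\frac{X^kg^{Dk}}{(Dk)!}.$$

Suppose that $a\in\mathcal R_{\mathbb C}$ and $a(0)=0$. Then the entries of $e^{a(t)H}$ belong to $\mathcal Y$. Indeed, split a column of this matrix as $(v_1,v_2)$ and put $v_3=\dot av_1$. We obtain the block

$$\dot v_1=\dot a\,v_2,\qquad\dot v_2=Qv_3,\qquad\dot v_3=\ddot a\,v_1+\dot a^2v_2,$$

whose initial state does not depend on the gains.

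Now write

$$e^{g(\tau(t))H}=e^{g(0)H}\,e^{(g(\tau(t))-g(0))H}.$$

The second factor has entries in $\mathcal Y$. The first has entries in $\mathcal V$, by the choice $a=g(0)\tau$. The series (5) equals

$$\int_0^{T_0}\dot\tau(t)\,h(\tau(t))\prod_i\big(e^{g_i(\tau(t))H_i}\big)_{00}\,dt .$$

Expanding the matrix products exhibits this as a finite sum of terms, each a member of $\mathcal V$ times the integral of a member of $\mathcal Y$. $\square$

### 2.3. Diophantine equations

For a given $D$, call $W$ a *moment array* if it has the form (4) with $h$ and all $g_i$ Noetherian. Such arrays grow at most exponentially, so the series below converge absolutely, and uniformly in $(\zeta,\mu)$.

Let $\mathrm{sq}(a)$ be $1$ if $a$ is the square of a positive integer, and $0$ otherwise. Let

$$R(\nu,j):=\operatorname*{Res}_{w=0}\ \frac{w^{2j+1}}{(2\sinh(w/2))^{2\nu+2}} .$$

**Lemma 6.** *For each positive integer $D$, the following are moment arrays:*

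$$\frac{a^j}{j!},\qquad R(\nu,j),\qquad \beta(j,l):=\frac{(4Dj)!\,(4Dl)!}{(4D(j+l)+1)!},$$

$$c_1(j):=\frac{j!\,((Dj)!)^4}{(2j+1)!\,(4Dj)!},\qquad c_2(l):=\frac{((Dl)!)^2}{(4Dl)!},\qquad\mathrm{sq}(a).$$

**Proof.** With $w=e^{2\pi\mathrm i\tau}$, the first three are

$$\int_0^1e^{aw}w^{-j}\,d\tau,\qquad\int_0^1\frac{w^{2j+2}\,d\tau}{(2\sinh(w/2))^{2\nu+2}},\qquad\int_0^1\tau^{4Dj}(1-\tau)^{4Dl}\,d\tau .$$

In the first two, the $g_i$ are continuous $D$th roots of nowhere vanishing Noetherian functions. In the third they are $\tau^4$ and $(1-\tau)^4$.

By Cauchy's formula, a bounded sequence is a moment array provided that its generating function is Noetherian along some circle $w=re^{2\pi\mathrm i\tau}$, $0<r<1$. The sequences $c_1,c_2$ are bounded by $1$, and the ratio of consecutive terms is a rational function of the index. So their generating functions satisfy linear differential equations with polynomial coefficients, and any circle avoiding the singular points will do.

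For $\mathrm{sq}$, the generating function is $(\vartheta(-w)-1)/2$, where by Gauss's identity

$$\vartheta(w):=\sum_{m\in\mathbb Z}(-1)^mw^{m^2}=\prod_{k\ge1}\frac{(1-w^k)^2}{1-w^{2k}} .$$

Put $\partial=w\,d/dw$. Logarithmic differentiation gives $12\,\partial\vartheta=(E_2(w)-E_2(w^2))\vartheta$, where $E_2=1-24\sum_kkw^k/(1-w^k)$. The Eisenstein series $E_2,E_4,E_6$ are holomorphic for $|w|<1$ and satisfy Ramanujan's equations [17]:

$$12\,\partial E_2=E_2^2-E_4,\qquad3\,\partial E_4=E_2E_4-E_6,\qquad2\,\partial E_6=E_2E_6-E_4^2 .$$

Along a circle, $d/d\tau=2\pi\mathrm i\,\partial$. So $\vartheta$, together with the three Eisenstein series at $w$ and at $w^2$, solves a polynomial system. $\square$

Lemma 4 will let us impose linear equations on indices. The next lemma provides one nonlinear equation.

**Lemma 7.** *For $a,\nu\in\mathbb N$, the number*

$$\Gamma(a,\nu):=\mathrm{sq}(a)\,\mathrm{sq}(a+2\nu+3)\sum_{j+l=\nu}\frac{a^j}{j!}\,\frac{R(\nu,j)\,\beta(j,l)\,c_1(j)\,c_2(l)}{((Dj)!)^4\,((Dl)!)^2}$$

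*is positive if $a=(\nu+1)^2$, and is zero otherwise.*

**Proof.** We may assume that $a=m^2$ with $m\ge1$. Cancel the factorials, and note that $R(\nu,j)=0$ for $j>\nu$. The sum, multiplied by $m\,(4D\nu+1)!$, becomes

$$\sum_{j\ge0}\frac{m^{2j+1}R(\nu,j)}{(2j+1)!}=\operatorname*{Res}_{w=0}\frac{\sinh mw}{(2\sinh(w/2))^{2\nu+2}} .$$

Even functions have no residue at $0$, so we may replace $\sinh mw$ by $e^{mw}$. The substitution $x=e^w$ then gives

$$\operatorname*{Res}_{x=1}\frac{x^{m+\nu}}{(x-1)^{2\nu+2}}=\binom{m+\nu}{2\nu+1}.$$

This is positive for $m\ge\nu+1$, and zero otherwise. On the other hand, if $m^2+2\nu+3$ is a square, it is at least $(m+1)^2$, and hence $m\le\nu+1$. For $m=\nu+1$ it is the square $(\nu+2)^2$. $\square$

**Proposition 8.** *There are $J$, $\tau$, $T_0$, $\mathcal R$ as above, and a family of blocks (3) indexed by $(p,q,\lambda)$, with these properties.*

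*(i) The dimension and the vectors $v_0,c$ are fixed. Each entry of the system matrix is a linear combination of the gains and of a fixed finite subset of $\mathcal R$, with coefficients affine in $(p,q,\lambda)$.*

*(ii) If program $p$ halts on $q$ with output $b$, then*

$$E\big(c^\top v(T_0)\big)=\kappa\,(1+\mathrm i\lambda\tanh^2\mu)^b,$$

*where $\kappa>0$ depends only on $p$ and $q$.*

**Proof.** By the Davis–Putnam–Robinson–Matiyasevich theorem [16], every recursively enumerable relation on $\mathbb N$ is a projection of the set of solutions in $\mathbb N$ of a polynomial equation with integer coefficients. Apply this to the relation "program $p$ halts on $q$ with output $b$".

Move terms so that all coefficients are nonnegative, and introduce a new unknown for each intermediate sum and product. The equation $z=xy$ is equivalent to

$$2z+(x+1)^2+(y+1)^2=(x+y+1)^2+1 .$$

We thus obtain a fixed finite system, made up of linear equations and of equations $a=(\nu+1)^2$, whose solutions in $\mathbb N$ project onto the relation.

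We associate to it a list of indices $k=(k_1,\dots,k_K)$, partitioned into groups, with one moment array for each group.

- There are three indices intended to take the values $1,p,q$. To the index intended to take the value $\alpha$ we attach the array $\int_0^1e^{-2\pi\mathrm i\alpha\tau}e^{2\pi\mathrm ik\tau}\,d\tau$, which is $1$ at $k=\alpha$ and $0$ elsewhere.
- There is one index for each remaining unknown, with the constant array $1$. Let $k_1$ be the index for the output of the program.
- For each equation $a=(\nu+1)^2$ there are ten new indices, one for each argument of the seven arrays

$$\mathrm{sq}(a),\quad\mathrm{sq}(a'),\quad a^j/j!,\quad R(\nu,j),\quad\beta(j,l),\quad c_1(j),\quad c_2(l).$$

Within each set of ten we impose linear equations saying that equally named arguments are equal, that $a$ and $\nu$ agree with the corresponding unknowns, that $a'=a+2\nu+3$, and that $j+l=\nu$. We also impose the linear equations of the system. Constants are expressed through the index with value $1$, so all these equations together read $Lk=0$, for an integer matrix $L$ with $J$ rows. This matrix does not depend on $D$, $p$, or $q$.

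Put $X_i=\prod_jZ_j^{L_{ji}}$ for $i>1$, and

$$X_1=\big(1+\mathrm i\lambda(1-\sigma'(\mu))\big)\prod_jZ_j^{L_{j1}} .$$

Choose $d\ge2$ greater than the degrees in the gains of all the products $\prod_jZ_j^{L_{ji}}$, and let $D=2d$. This fixes the arrays.

Apply Lemma 3 to all their functions $g_i$ and $h$, except for the functions $h=e^{-2\pi\mathrm i\alpha\tau}$. These last are supplied by the scalar blocks

$$\dot v=-2\pi\mathrm i\alpha\,\dot\tau\,v,\qquad v(0)=1. \tag{6}$$

Let $W(k)$ be the product of all the arrays. Multiplying $\Delta$ by the series (5) for all the groups gives

$$\Phi:=\Delta\sum_{k\in\mathbb N^K}W(k)\prod_i\frac{X_i^{k_i}}{(Dk_i)!}\ \in\ \mathcal V .$$

The block for $\Phi$ results from a fixed finite sequence of direct sums, tensor products, and integrations. The numbers $p,q$ enter only through (6). The number $\lambda$ enters only through one edge label on each cycle of the graph for $X_1$. The system matrix of a tensor product is $M_1\otimes I+I\otimes M_2$, so affine dependence is preserved. This proves (i).

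By Lemma 4,

$$E\,\Phi=\sum_{Lk=0}\frac{W(k)}{\prod_i(Dk_i)!}\,(1+\mathrm i\lambda\tanh^2\mu)^{k_1}.$$

Fix the values of the unknowns, and sum first over the other indices. Each set of ten contains four copies of $j$ and two of $l$, and its other four members are determined by $(a,\nu)$. It therefore contributes a positive multiple of $\Gamma(a,\nu)$.

By Lemma 7, what remains is a sum, with positive weights, over the solutions of the Diophantine system for the given $p,q$. There is at least one solution, and every solution has $k_1=b$. This proves (ii). $\square$

### 2.4. Proof of Theorem 2

Take the block of Proposition 8 and separate real and imaginary parts. Use as output the real part of the old output, divided by $\kappa$. By Lemma 3(ii), the resulting real system has the form

$$\dot v=\sum_i\sigma'(z_i)N_iv,\qquad v(0)=v_0,\qquad E\big(c^\top v(T_0)\big)=\mathrm{Re}\,(1+\mathrm i\lambda\tanh^2\mu)^b .$$

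Each $z_i$ is either a coordinate of a fixed solution of $\dot z=G\sigma(z)$, or one of the arguments appearing in (2). The dimension and the number of terms are fixed, and the entries of the $N_i$ are $O(p+q+1)$.

We now build a net. Call a neuron *frozen* if its rows in $A$ and $B$ vanish, so that it stays at its initial value. Take one frozen neuron $x_*$ with $(\xi,\rho)=(1,0)$. Take $J$ frozen neurons with $(\xi,\rho)=(0,\rho_0)$, which hold the $\zeta_j$. All other neurons start at $0$. For a small $\varepsilon>0$, their equations are

$$\dot x_i=\sigma(z_i),\qquad\dot x_{il}=\sigma\big(z_i+(N_i\hat v)_l\big),\qquad\text{where}\quad\hat v_l:=\varepsilon v_{0l}\,x_*+\sum_i(x_{il}-x_i).$$

These equations have the form (1). Indeed, the coordinates of the generator are $z_i=z_i(0)x_*+\sum_jG_{ij}x_j$, and the other $z_i$ are linear in $u$, $x_*$ and the $\zeta_j$. The output is $y=c^\top\hat v/\varepsilon$.

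The vector $v^\varepsilon=\hat v/\varepsilon$ starts at $v_0$ and satisfies

$$\dot v^\varepsilon_l=\sum_i\frac{\sigma(z_i+\varepsilon(N_iv^\varepsilon)_l)-\sigma(z_i)}{\varepsilon}.$$

Since $|\sigma'|\le1$, Gronwall's inequality bounds $v^\varepsilon$ on $[0,T_0]$ independently of $\varepsilon,\zeta,\mu,\lambda$. Since $\sigma''$ is bounded, a second application gives $v^\varepsilon=v+O(\varepsilon)$, uniformly in $\zeta,\mu,\lambda$. So the mean output at time $T_0$ converges uniformly to the required function as $\varepsilon\to0$.

It remains to adjust the horizon and the weights. The entries of $B,\xi,\rho$, and the columns of $A$ belonging to the $\zeta_j$, are already in $[-1,1]$. For small $\varepsilon$, the column of $x_*$ is bounded by a fixed integer. We replace $x_*$ by that many identical copies, and share its outgoing weights equally among them. The number of neurons is now a constant $n_0$. The remaining columns of $A$ are bounded by $c'(p+q+1)$, with $c'$ a constant.

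For each neuron which is not frozen, replace its trajectory $x(t)$ by $(T/T_0)\,x(T_0t/T)$. This yields a net with the same initial state, in which the corresponding columns of $A$ and $C$ are multiplied by $T_0/T$. Its output at time $T$ is the old output at time $T_0$.

If $T\ge c'T_0(p+q+1)$, this net belongs to $\mathcal S_{n_0}$. If $T=1$, we replace each neuron which is not frozen by $\lceil c'T_0(p+q+1)\rceil$ identical copies, again sharing outgoing weights. This gives a net with admissible weights and dimension $O(p+q+1)$. In either case, unused neurons may be added to reach any larger dimension. $\square$

### 2.5. Proof of Theorem 1

*Part (a).* The state $x(T)$ is a real-analytic function of $(A,B,\xi,\rho,\mu,\omega)$ on the whole Euclidean space. Its integral over the compact cube of $\omega$'s is therefore real-analytic in the other variables, and these range over a compact box. The dependence of the output on $C$ is linear. Hence $Y_{\Sigma,T}(\mu)$ and $\mathrm{Loss}_{\Sigma,T}[\mu,\eta]$ are definable, jointly in the parameters and the data, in the real field with restricted analytic functions.

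This structure is o-minimal [3], and every definable family of sets in an o-minimal structure has finite VC dimension [12]. So $\mathrm{VC}(n,T)$ and $\mathrm{PD}(n,T)$ are finite, as is the pseudo-dimension $d$ of the class of losses. By Haussler's theorem [7], in the form given in [19, Proposition 8], the inequality defining $S$ holds whenever

$$s\ge\frac{64}{\varepsilon^2}\Big(2d\ln\frac{16e}{\varepsilon}+\ln\frac8\delta\Big).$$

*Part (b).* Suppose that Theorem 2 applies to $(n,T)$ with $b=10^{4N}$, where $N\ge1$. Choose $\mu_1,\dots,\mu_N\in(0,1)$ with $\tanh^2\mu_i=100^{-i}$. Given bits $a_1,\dots,a_N$, let

$$\lambda:=\frac\pi b\sum_{j=1}^Na_j100^j\in[0,1],\qquad\theta_i:=b\lambda\tanh^2\mu_i .$$

Modulo $2\pi$, the angle $\theta_i$ is within $\pi/99$ of $\pi a_i$. Also $\theta_i^2/b\le(\pi/99)^2$. From $|1+\mathrm it-e^{\mathrm it}|\le t^2/2$ we get

$$\big|(1+\mathrm i\theta_i/b)^b-e^{\mathrm i\theta_i}\big|\le e^{\theta_i^2/(2b)}-1<0.001 .$$

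Consequently there is some $Y\in\mathcal F_{n,T}$ with

$$|Y(\mu_i)-(-1)^{a_i}|<0.1,\qquad i=1,\dots,N. \tag{7}$$

This shows that $\mathrm{PD}(n,T)\ge\mathrm{VC}(n,T)\ge N$.

Now let $N$ be even, and let $P$ be uniform on the points $(\mu_i,1)$. Given any sample of size $N/2$, apply (7) with $a_i=0$ at the sampled points and $a_i=1$ at the others. The empirical loss is below $0.01$. At least half of the points have loss above $0.78$, so the expected loss exceeds $0.39$. Therefore $S(n,T,\frac14,\frac12)>N/2$.

Given a computable $f$, let $p$ be a program which on the argument $q$ returns $10^{4N}$, where

$$N=2+2\max\{f(r):r\le(q+1)^2\}.$$

Take $q=\lfloor\sqrt r\rfloor$. For all large $r$ we have $r\ge c_0(p+q+1)$, so Theorem 2 applies at both $(n_0,r)$ and $(r,1)$. Since $N/2>f(r)$, part (b) follows.

*Part (c).* For positive integers $n,T,N$, the statement $\mathrm{PD}(n,T)\ge N$ is witnessed by $N$ points $(\mu_i,\eta_i)$ and $2^N$ nets. Raising the $\eta_i$ slightly makes all the required inequalities strict. By continuity, all the data may then be taken rational.

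For rational data, $Y_{\Sigma,T}(\mu)$ can be computed to any accuracy, using Euler's method and Riemann sums with the error bounds given by the Lipschitz constants of (1). So the true statements $\mathrm{PD}(n,T)\ge N$ can be enumerated. Together with (a), this shows that $\mathrm{PD}$ is computable from the halting problem.

Conversely, let $p$ be a program which, on the argument $q$, simulates the $q$th Turing machine and returns $10^{4N}$ if that machine halts after $N\ge1$ steps. Put $r=c_0(p+q+1)$. By the proof of (b), a machine which halts does so within $\mathrm{PD}(n_0,r)$ steps, and also within $\mathrm{PD}(r,1)$ steps. Either function thus decides the halting problem. $\square$

## 3. Some remarks

We have made no attempt to estimate $n_0$, and the value given by the proof is enormous. The number $J$ of neurons with a random initial state is an absolute constant, also when $T=1$ and $n$ grows.

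### 3.1. Other learning rules

The lower bound is not special to minimization of the empirical loss. In the setting of (7), label the points $\mu_i$ by independent random signs, and let any learning rule see $N/2$ samples. At an unseen point, its prediction differs from the label by at least $1$ with probability at least $1/2$. So for some labeling its expected loss is at least $1/8$, while some net has loss below $0.01$.

### 3.2. Output weights and margins

Suppose that $T\ge1$ and that the entries of $C$ are bounded by $M\ge1$. Gronwall's inequality gives a cover of the loss class, at accuracy $\varepsilon$, whose size has logarithm $O(n^2(nT+\log(M/\varepsilon)))$. The sample complexity is then polynomial in $n$, $T$ and $\log M$, by the usual covering argument (cf. [15]).

The lower bound on $S$ therefore needs output weights which are not computably bounded. The lower bounds on $\mathrm{VC}$ and $\mathrm{PD}$ remain valid for $M=1$, since rescaling $C$ does not change signs, but the margins then become extremely small. What Theorem 1 excludes is a computable bound which, like that of [19], is independent of the output scale.

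### 3.3. Deterministic nets

We have not determined whether the VC dimension is computably bounded when $\rho=0$. The construction does, however, give information about the expected loss of deterministic nets with several inputs.

Replace the neurons $\zeta_j$ by $J$ constant input channels with the same distribution. Replace $\mu$ by $x_*=1$, use the label $\eta=1$, and multiply $C$ by a small $\alpha>0$. The loss at an output $y$ is $\frac12-\frac12y+O(y^2)$. Hence, if first $\varepsilon$ and then $\alpha$ are small enough, the expected loss is

$$\frac12-\frac\alpha2\Big(\mathrm{Re}\,(1+\mathrm i\lambda\tanh^21)^b+e(\lambda)\Big),\qquad|e(\lambda)|<\frac12 .$$

As $\lambda$ ranges over $[0,1]$, the matrix $A$ moves along a line segment, and the argument of $(1+\mathrm i\lambda\tanh^21)^b$ increases by at least $b\pi/6$. The restriction of the expected loss to this segment thus has at least $b/12-2$ local minima. For deterministic nets with $J$ uniformly distributed constant inputs, bounded internal weights, and $T=1$, the number of local minima along a segment therefore has no computable bound in terms of the dimension.
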